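# A Controlled DEs Perspective on Unfolded Linearized ADMM Networks: Three Scalars per Layer Are Universal for Generic ℓ₁-Regularized Inverse Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unfolded Linearized ADMM (LADMM) networks are commonly explained as discretizations of a Differential Equation (DE) that solves a convex model. We study what they can compute when their scalar coefficients vary with the layer. We take the Euler and explicit Trapezoid schemes of An et al., with an $\ell_1$ regularizer and an $\ell_1$ or squared $\ell_2$ data term. The only matrix is the measurement matrix $A\in\mathbb R^{m\times d}$, and only three positive scalars per layer are trained.

Suppose that $A$ has rank $m$, and that its columns are distinct up to sign and cannot be split into two mutually orthogonal groups. We prove that, for almost every initial multiplier, these networks approximate every continuous reconstruction map on every compact set. This also holds with arbitrarily small steps, and for the DE itself. For the squared data term, the conditions on $A$ are necessary.

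For almost every $A$ with $m\le d$ and almost every initial multiplier, we further show that $O(Td^2)$ Euler layers with unrestricted steps emulate any $T$-layer LISTA-type network of width $d$ with dense weights. The depth does not depend on the accuracy, and its order is optimal for $T\ge3$ and $d\ge5$. These results concern the existence of the scalars, not their size or their training.

## KEYWORDS

differential equations, unfolded LADMMs, universal approximation, controllability, inverse problems

## 1 INTRODUCTION

Many inverse problems are modeled as

$$\min_{x\in\mathbb R^d,\,y\in\mathbb R^m}\ \alpha\|x\|_1+g(y),\quad\text{s.t. } Ax+y=b, \tag{1}$$

where $b$ is the observation and $\alpha>0$. Throughout, $g$ is $\|\cdot\|_1$ or $\frac12\|\cdot\|^2$. These are the denoising and inpainting models of An et al. [1].

LADMM [2] solves Problem (1) with matrix-vector products and proximal steps. An unfolded algorithm treats its iterations as layers and trains their parameters [3, 4]. An et al. interpreted unfolded LADMM as the Euler method for a DE and derived a second network from the trapezoid method. To suit small datasets, they made all layer-dependent parameters scalar.

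Their DE has constant coefficients, and their convergence analysis concerns the minimizer of (1). A trained network, however, has different coefficients in each layer. Moreover, its supervised loss measures the distance to the true signal, which need not minimize (1). This leaves two questions.

1. Which reconstruction maps can such a network learn, and does the answer depend on the discretization?
2. How much depth is needed to replace dense learned matrices by scalars?

One might expect the class of maps to be narrow. The network has no bias vectors and no learned activation, and no parameter acts on an individual coordinate. We show that the class is as large as possible.

**Our Contributions:** We fix the back-projection matrix of [1] at $A$ and train only the three scalars of each layer.

- **Universality.** Under three explicit conditions on $A$, and for almost every initial multiplier, the Euler scheme, the explicit Trapezoid scheme and the DE each approximate all continuous maps on compact sets. The steps may be arbitrarily small. For the squared data term, the conditions are necessary (Theorem 1).
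- **Zero initialization.** With zero initial multiplier, every network is odd in $b$. For almost every $A$ with $m\le d$, every continuous odd map is approximated on compact sets that avoid one hyperplane (Theorem 2).
- **Optimal exchange of weights for depth.** For almost every $A$ with $m\le d$ and almost every initial multiplier, $O(Td^2)$ Euler layers with unrestricted steps emulate $T$ dense layers of width $d$. For $T\ge3$ and $d\ge5$, neither scheme can improve this order (Theorem 3).
- **Reconstruction beyond the convex model.** Under the conditions of Theorem 1, the networks approach the Bayes risk for bounded observations. For almost every $A$ with $2s\le m\le d$, they recover bounded $s$-sparse signals to any accuracy (Section 5).

To our knowledge, Theorem 1 is the first universal approximation theorem for an unfolded optimization algorithm whose matrices and proximal nonlinearities all come from the model.

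## 2 RELATED WORKS

**ADMMs and DEs.** Continuous limits of ADMM were derived in [5] and, for nonsmooth objectives, in [6]. An et al. [1] carried this viewpoint to unfolded networks. We use their DE as a control system, with its three coefficients as the controls.

**Unfolded Networks with Few Parameters.** LISTA [3] and D-LADMM [4] train dense matrices. ALISTA [7] and HyperLISTA [8] replace these by an analytically chosen matrix and scalars, with recovery guarantees under coherence conditions. Other methods learn step sizes [9, 10]. These works study the speed of optimization or recovery, rather than the class of representable maps.

**Universality of Reconstruction Networks.** The survey [11, Section 9.2] discusses approximation by learned iterative networks. It notes that universality should follow when the learned update operators are themselves universal. Approximation of sparse decoders by dense ReLU networks is studied in [12]. Our layers contain no such trainable modules.

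**Universality through Control and Depth.** The closest idea is due to Cuchiero, Larsson and Teichmann [13]. They showed that scalar controls on five suitably chosen smooth vector fields interpolate any finite training set. Approximation by controlled flows is developed in [14, 15], and by compositions of finitely many chosen maps in [16]. In [17], normalization parameters are trained between frozen random matrices, with parameters for each coordinate. In our setting the vector fields are nonsmooth and prescribed by (1), and the controls must be positive.

We borrow two techniques. Using periodic motion to reverse a forward-only flow is standard in geometric control [18]. Using coordinates as registers, with computations separated by scale, is familiar from the theory of narrow networks [19, 20].

## 3 UNIVERSALITY OF UNFOLDED LADMMS

In this section, we define the networks, extract four simple operations from their layers, and state the approximation theorems. The proofs are in the Appendix.

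### 3.1 Euler, Trapezoid and Flow Layers

Let $S_t$ be coordinatewise soft-thresholding at level $t\ge0$, and let $C_t(x)=x-S_t(x)$. Write $\operatorname{prox}_{\sigma g}(v)=\arg\min_y\{\sigma g(y)+\frac12\|y-v\|^2\}$.

Fix any $h>0$. Each layer has its own positive scalars $\tau,\sigma,\beta$. In the notation of [1], $\tau=h/\theta_k$, $\sigma=h/\eta_k$ and $\beta=\beta_k$. An **Euler layer** is

$$\begin{cases}
x^+=S_{\alpha\tau}\big(x-\tau A^\top(\lambda+\beta(Ax+y-b))\big),\\
y^+=\operatorname{prox}_{\sigma g}\big(y-\sigma(\lambda/\beta+Ax^++y-b)\big),\\
\lambda^+=\lambda+h\beta(Ax^++y^+-b).
\end{cases}\tag{2}$$

The proximal scalings are those that yield the DE in [1, Lemma 1]. With these scalings, (2) is an LADMM step for the objective $\alpha\|x\|_1+\beta g(y)$, so $\beta$ also weights the data term.

A **Trapezoid layer** [1, Algorithm 1] uses the first line of (2) to forecast $\hat x$. It then repeats that line with $Ax$ replaced by $A(x+\hat x)/2$. Next it forecasts $\hat y$ by the second line, and repeats that line with $Ax^++y-b$ replaced by $Ax^++(y+\hat y)/2-b$. The multiplier update is unchanged.

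Write $r=Ax+y-b$ for the residual. A **flow layer** runs

$$\dot x\in-\tau\big(\alpha\,\partial\|x\|_1+A^\top(\lambda+\beta r)\big),\qquad
\dot y\in-\sigma\big(\partial g(y)+\lambda/\beta+r\big),\qquad
\dot\lambda=h\beta r \tag{3}$$

for a chosen duration in $(0,1]$. This is the DE of [1], with time rescaled and with subdifferentials in place of their Moreau–Yosida approximations. It has unique solutions, since it is a Lipschitz perturbation of a maximal monotone system [21].

A *network* is a composition of $K$ layers of one type. It starts from $x_0=0$, $y_0=0$ and a fixed vector $\lambda_0$, and it outputs $x_K(b)$. For $\delta\in(0,\infty]$, we say that its *steps are at most $\delta$* if $\tau,\sigma,\sigma/\beta,\beta\le\delta$ in every layer.

### 3.2 Four Instructions Contained in the Schemes

From now on we use $(x,r,\lambda)$ as the state. Fix a layer type and $\delta$. A map of the state, possibly depending on $b$, is *realizable* if it is a limit of compositions of layers with steps at most $\delta$. The limit must be uniform on compact sets of $(x,r,\lambda,b)$.

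The map has *Euler cost* $n$ if it is such a limit of compositions of $n$ Euler layers with $\delta=\infty$. Realizable maps are continuous and are closed under composition and locally uniform limits. Costs add under composition and are preserved by limits.

**Lemma 1.** *Let $N$ be a real $2\times2$ matrix with $\det N\in\{0,1\}$. The map $[N]$ that fixes $x$ and sends $(r,\lambda)$ to $(N_{11}r+N_{12}\lambda,\ N_{21}r+N_{22}\lambda)$ is realizable. Its Euler cost is bounded by an absolute constant.*

**Lemma 2.** *For $c\in\mathbb R$ and $t\ge0$, each instruction below, combined with $\lambda\leftarrow0$, is realizable. Its Euler cost is bounded by an absolute constant.*

$$\begin{aligned}
\mathsf{scale}(c):&\quad r\leftarrow cr,\\
\mathsf{write}(c):&\quad x\leftarrow x+cA^\top r,\\
\mathsf{shrink}(t,c):&\quad (x,r)\leftarrow\big(S_t(x),\ r+cA\,C_t(x)\big),\\
\mathsf{load}:&\quad r\leftarrow Ax-b.
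\end{aligned}$$

Lemma 2 shows that the auxiliary variables of LADMM can serve as working memory. It also removes the sign restriction on the controls.

### 3.3 Universal Approximation

Let $a_1,\dots,a_d$ be the columns of $A$. The *Gram graph* joins $j\ne l$ when $\langle a_j,a_l\rangle\ne0$.

**Assumption 1.** *The matrix $A$ has rank $m$, its Gram graph is connected, and $a_j\ne\pm a_l$ for $j\ne l$.*

Call $v\in\mathbb R^m$ *admissible* if the numbers $|\langle a_j,v\rangle|$ are nonzero and pairwise distinct. Under Assumption 1, every vector outside finitely many hyperplanes is admissible. In particular, admissible vectors can be arbitrarily short.

**Theorem 1 (Universality).** *Fix any of the three layer types, $h>0$, $\delta\in(0,\infty]$, and a compact set $B\subset\mathbb R^m$.*

*(a) Suppose that Assumption 1 holds and $\lambda_0$ is admissible. For every continuous $\Psi:B\to\mathbb R^d$ and every $\varepsilon>0$, some network with steps at most $\delta$ satisfies*

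$$\|x_K(b)-\Psi(b)\|+\|y_K(b)-(b-A\Psi(b))\|<\varepsilon\quad\text{for all }b\in B.$$

*(b) Suppose that $g=\frac12\|\cdot\|^2$ and $B$ has nonempty interior. If the outputs $x_K$ are dense in $C(B,\mathbb R^d)$ for some $\lambda_0$, then Assumption 1 holds.*

Under the hypotheses of (a), the Euler scheme, the Trapezoid scheme and the exact DE therefore approximate the same maps. No incoherence or spectral condition is needed. For example, $AA^\top=I$ is allowed.

The vector $\lambda_0$ serves only to break symmetry. If $\lambda_0=0$, then $x_K(-b)=-x_K(b)$. To treat this case, call $A$ *generic* if:

- it has rank $m$, and $AA^\top$ has simple eigenvalues;
- no two columns are orthogonal;
- $A\varsigma$ is admissible for every nonzero $\varsigma\in\{-1,0,1\}^d$.

Generic matrices satisfy Assumption 1. For $m\le d$, almost every matrix is generic, because each condition excludes the zeros of finitely many nonzero polynomials. For the last condition, the polynomials $\langle a_j,A\varsigma\rangle$ and $\langle a_j\pm a_l,A\varsigma\rangle$ are already nonzero on matrices with a single nonzero row.

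**Theorem 2 (Zero initialization).** *Let $A$ be generic, let $v$ be a unit eigenvector of $AA^\top$, and let $\lambda_0=0$. Fix a layer type, $h$ and $\delta$. Networks with steps at most $\delta$ approximate every continuous odd map $\Psi:\mathbb R^m\to\mathbb R^d$ in both of the following senses:*

*(a) uniformly on any compact set disjoint from $v^\perp$;*

*(b) in $L^p(\mu)$, for $1\le p<\infty$ and any compactly supported probability measure $\mu$ with $\mu(v^\perp)=0$.*

## 4 DEPTH ANALYSIS

We now turn to Question 2. A *dense network* of depth $T$ and width $d$ is a map $b\mapsto\xi_T$ defined by

$$\xi_0=0,\qquad \xi_t=\rho_t(W_t\xi_{t-1}+W_t'b+c_t),\quad t=1,\dots,T. \tag{4}$$

Here $W_t\in\mathbb R^{d\times d}$, $W'_t\in\mathbb R^{d\times m}$ and $c_t\in\mathbb R^d$ are arbitrary. In each coordinate, $\rho_t$ is either a ReLU or a soft-thresholding with its own level. Level zero gives the identity. This class contains LISTA with untied weights.

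**Theorem 3 (Weights versus depth).**

*(a) There is an absolute constant $C_0$ with the following property. Let $A$ be generic, $\lambda_0$ admissible, $h>0$ and $B$ compact. Every dense network (4) is a uniform limit on $B$ of Euler networks with $K=C_0Td^2$ layers and unrestricted steps.*

*(b) Let $T\ge3$ and $d\ge5$. Fix any $A$, any $\lambda_0$, and a compact set $B$ with nonempty interior. Suppose that every dense network (4) is a uniform limit on $B$ of $K$-layer Euler or Trapezoid networks, where $h$ may also be trained. Then*

$$3K+1\ \ge\ \Big\lfloor\frac{T-1}{2}\Big\rfloor(d-1)(d-4).$$

Thus one dense weight can be exchanged for a constant number of scalar layers. For this task, the Trapezoid scheme cannot save more than a constant factor over the Euler scheme.

**Proof sketch:** The main difficulty is to address a single coordinate. We add to $x$ a large vector that vanishes only in that coordinate, and apply $\mathsf{shrink}$. We then repeat this with the opposite vector. The effects on all other coordinates cancel.

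The required constant vectors are not parameters of the network, so they must be stored in its state. We pass them back and forth between $x$ and $r$ without disturbing the data. For generic $A$, this implements an elementary row operation with a bounded number of layers. Gaussian elimination then gives (a), and a dimension count gives (b).

## 5 APPLICATIONS

In this section, Assumption 1 holds and $\lambda_0$ is admissible. The layer type, $h$ and $\delta$ are arbitrary.

### 5.1 Bayes-Optimal Reconstruction

**Corollary 1.** *Let $(x^*,b)$ be random, with $\mathbb E\|x^*\|^2<\infty$ and $b$ bounded. The infimum over depths and scalars satisfies*

$$\inf\ \mathbb E\|x_K(b)-x^*\|^2=\mathbb E\big\|\mathbb E[x^*\mid b]-x^*\big\|^2.$$

*Proof.* The excess risk equals $\mathbb E\|x_K(b)-\mathbb E[x^*\mid b]\|^2$. Continuous maps are dense in $L^2$ of the law of $b$. Theorem 1 therefore makes this quantity arbitrarily small. ∎

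In particular, with unrestricted depth the infimum does not depend on $\alpha$ or on which of the two data terms is used.

### 5.2 Sparse Recovery with Sparse Corruption

**Corollary 2.** *Suppose that any $2s$ columns of $[A\ \ I]$ are linearly independent. For all $R,\varepsilon>0$, one network satisfies $\|x_K(Ax^*+y^*)-x^*\|<\varepsilon$ for every pair $(x^*,y^*)$ of norm at most $R$ with at most $s$ nonzero entries in total.*

*Proof.* These pairs form a compact set on which $(x^*,y^*)\mapsto Ax^*+y^*$ is injective. The inverse is therefore continuous on the compact image, and Theorem 1 applies. ∎

The hypotheses on $A$ hold almost everywhere when $2s\le m\le d$. In contrast, recovering all $s$-sparse vectors by basis pursuit requires $m=\Omega(s\log(d/s))$ [22, Chapter 10]. Unfolded $\ell_1$ solvers are thus not subject to the measurement threshold of $\ell_1$ minimization. We give no depth bound for this corollary.

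## 6 CONCLUSIONS AND FUTURE WORK

Under Assumption 1 and with an admissible initial multiplier, three scalars per layer make unfolded LADMM universal. For generic matrices and unrestricted steps, Euler layers replace dense weights at the optimal rate. Hence interpreting a trained network as a discretized optimization DE does not, by itself, restrict the map that it computes.

Our construction uses widely separated scales. We have not bounded the precision it needs, nor shown that gradient training finds it. It also uses the normalization (2), in which $\beta$ weights the data term. Two questions remain open here: what can be represented when the scalars lie in a fixed compact subset of $(0,\infty)$, and whether universality persists when every layer must use the same objective.

## REFERENCES

[1] W. An, Y. Yue, Y. Liu, F. Shang, and H. Liu. 2022. A numerical DEs perspective on unfolded linearized ADMM networks for inverse problems. In *ACM Multimedia*.

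[2] Z. Lin, R. Liu, and Z. Su. 2011. Linearized alternating direction method with adaptive penalty for low-rank representation. In *NeurIPS*.

[3] K. Gregor and Y. LeCun. 2010. Learning fast approximations of sparse coding. In *ICML*.

[4] X. Xie, J. Wu, G. Liu, Z. Zhong, and Z. Lin. 2019. Differentiable linearized ADMM. In *ICML*.

[5] G. França, D. Robinson, and R. Vidal. 2018. ADMM and accelerated ADMM as continuous dynamical systems. In *ICML*.

[6] H. Yuan, Y. Zhou, C. J. Li, and Q. Sun. 2019. Differential inclusions for modeling nonsmooth ADMM variants: A continuous limit theory. In *ICML*.

[7] J. Liu, X. Chen, Z. Wang, and W. Yin. 2019. ALISTA: Analytic weights are as good as learned weights in LISTA. In *ICLR*.

[8] X. Chen, J. Liu, Z. Wang, and W. Yin. 2021. Hyperparameter tuning is all you need for LISTA. In *NeurIPS*.

[9] P. Ablin, T. Moreau, M. Massias, and A. Gramfort. 2019. Learning step sizes for unfolded sparse coding. In *NeurIPS*.

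[10] V. Ranjan, J. Park, and B. Stellato. 2026. Learning distributionally robust first-order methods for convex optimization. arXiv:2605.06585.

[11] A. Hauptmann and O. Öktem. 2025. Learned iterative networks: An operator learning perspective. arXiv:2512.08444.

[12] S. Bamberger, R. Heckel, and F. Krahmer. 2023. Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836.

[13] C. Cuchiero, M. Larsson, and J. Teichmann. 2020. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.* 2.

[14] A. Agrachev and A. Sarychev. 2022. Control on the manifolds of mappings with a view to the deep learning. *J. Dyn. Control Syst.* 28.

[15] Q. Li, T. Lin, and Z. Shen. 2023. Deep learning via dynamical systems: An approximation perspective. *J. Eur. Math. Soc.* 25.

[16] Y. Cai. 2024. Vocabulary for universal approximation: A linguistic perspective of mapping compositions. In *ICML*.

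[17] A. Giannou, S. Rajput, and D. Papailiopoulos. 2023. The expressive power of tuning only the normalization layers. In *COLT*.

[18] V. Jurdjevic. 1997. *Geometric Control Theory*. Cambridge University Press.

[19] B. Hanin and M. Sellke. 2017. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

[20] P. Kidger and T. Lyons. 2020. Universal approximation with deep narrow networks. In *COLT*.

[21] H. Brezis. 1973. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

[22] S. Foucart and H. Rauhut. 2013. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

[23] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. 1993. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.

[24] J. Bochnak, M. Coste, and M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer.

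## APPENDIX

### A From Layers to Instructions

Put $\kappa=0$ if $g=\|\cdot\|_1$, and $\kappa=1$ if $g=\frac12\|\cdot\|^2$. Flow layers have duration one unless stated otherwise. A single layer of any type has the following locally uniform limits.

1. With $\beta$ fixed and $\tau,\sigma\to0$, the limit is $\lambda\leftarrow\lambda+h\beta r$.
2. With $\sigma=s\beta$ and $\tau,\beta\to0$, the limit is $r\leftarrow r-s\lambda$.
3. With $\tau$ fixed, $\sigma=\beta^2$ and $\beta\to0$, the limit $X_\tau$ fixes $y$ and $\lambda$. It satisfies
$$\|x^+-x+\tau A^\top\lambda\|_\infty\le\alpha\tau,\qquad x^+=S_{\alpha\tau}(x)\ \text{ if }\lambda=0. \tag{5}$$
4. With $\sigma,\beta$ fixed and $\tau\to0$, the limit $E_{\sigma,\beta}$ is the layer with $x$ frozen.

For discrete layers, these limits follow directly from the formulas. For flow layers, the subgradients grow at most linearly, so trajectories remain bounded in each limit. By monotonicity, two solutions of $\dot v\in-\partial\varphi(v)+p(t)$ with the same initial value differ by at most the integral of the norm of the difference of their forcings. This fact and Gronwall's inequality give the four limits.

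Letting $s\to0$ in the second limit shows that the identity has Euler cost one. Networks can therefore be padded to a prescribed larger depth.

#### Proof of Lemma 1

*Determinant one.* Repeating the first two limits realizes the shears

$$L(\gamma)=\begin{pmatrix}1&0\\ \gamma&1\end{pmatrix},\qquad U(s)=\begin{pmatrix}1&-s\\0&1\end{pmatrix},\qquad \gamma,s>0.$$

Each has Euler cost one. The matrix $U(s)L(1/s)$ has trace one and determinant one, so its sixth power is $I$. Hence $U(-s)$ and $L(-1/s)$ are products of eleven available shears. Every matrix of determinant one is a product of at most four shears, which proves this case.

*Determinant zero.* Every rank-one matrix has the form $P\operatorname{diag}(0,1)Q$ with $\det P=\det Q=1$. The zero matrix is a product of two rank-one matrices. It therefore suffices to realize $[\operatorname{diag}(0,1)]$.

All remainders below are uniform in $(r,\lambda)$ for bounded $(x,b)$. Since $y=r+b-Ax$, the Euler map $E_{\sigma,\beta}$ satisfies

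$$r^+=\frac{(1-\sigma)r-\sigma\lambda/\beta}{1+\kappa\sigma}+O(\sigma),\qquad \lambda^+=\lambda+h\beta r^+. \tag{6}$$

For the Trapezoid layer, the first formula in (6) gives the forecast $\hat r$, and then

$$r^+=\frac{r-\sigma\lambda/\beta-\sigma(r+\hat r)/2}{1+\kappa\sigma}+O(\sigma).$$

For the flow, $\dot r=-\sigma(1+\kappa)r-\sigma\lambda/\beta+O(\sigma)$ and $\dot\lambda=h\beta r$.

Take $\sigma=\epsilon^2$ and $\beta=\epsilon$. In all three cases, using variation of constants for the flow, the action on $(r,\lambda)$ is

$$[N_\epsilon]+\big(O(\epsilon^2),O(\epsilon^3)\big),\qquad N_\epsilon=I+O(\epsilon),\qquad q:=\det N_\epsilon=1-(1+\kappa)\epsilon^2+O(\epsilon^4).$$

Follow this map by $[\operatorname{diag}(q,1)N_\epsilon^{-1}]$. That matrix has determinant one and equals $I+O(\epsilon)$. The result is

$$(r,\lambda)\mapsto\big(qr+O(\epsilon^2),\ \lambda+O(\epsilon^3)\big).$$

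Now apply $[\operatorname{diag}(M,1/M)]$ before this map and its inverse after it, with $M=\epsilon^{-1/2}$. We obtain $(qr,\lambda)+O(\epsilon^{5/2})$. Repeat this $n=\lceil\epsilon^{-9/4}\rceil$ times. As $\epsilon\to0$, we have $q^n\to0$, and the total remainder is $O(\epsilon^{1/4})$. The limit is $(0,\lambda)$.

For the Euler cost, take $\sigma=\beta=1$ in (6). Then $r^+=-\lambda/(1+\kappa)+O(1)$. Two shears turn the output into $(O(1),\lambda)$. The same conjugation gives $(O(1/M),\lambda)$, and we let $M\to\infty$. This uses a bounded number of layers. ∎

#### Proof of Lemma 2

*Scale.* This is $[\operatorname{diag}(c,0)]$.

*Write.* Assume $c\ne0$. By Lemma 1, send $(r,\lambda)$ to $(0,-Mcr)$. Apply $X_{1/M}$, and then send $(r,\lambda)$ to $(-\lambda/(Mc),0)$. This restores the original residual. By (5), it changes $x$ by $cA^\top r+O(1/M)$. Let $M\to\infty$.

*Shrink.* Set $\lambda=0$. Since $S_s\circ S_{s'}=S_{s+s'}$, repeated use of $X_\tau$ sends $x$ to $S_t(x)$. One use suffices if $\delta=\infty$. As $y$ is fixed, $r$ becomes $r-AC_t(x)$. Apply $\mathsf{scale}(-1/c)$ before this map and $\mathsf{scale}(-c)$ after it. The case $c=0$ follows by a limit.

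*Load.* We must send $y$ to zero while fixing $x$. Use Lemma 1 to set $\lambda=-\beta r$, apply $E_{\sigma,\beta}$, and reset $\lambda$ to zero. For an Euler layer, this sends $y$ to $\operatorname{prox}_{\sigma g}(y)$. Letting $\sigma\to\infty$ proves the cost bound.

For small steps, fix $\beta\le\delta$. In a discrete layer take $\sigma=\epsilon$. In a flow layer fix an allowed $\sigma$ and use duration $\epsilon/\sigma$. The forcing $r+\lambda/\beta$ is initially zero. It is $O(\epsilon)$ at the Trapezoid forecast and along the flow. In all cases we obtain

$$y\mapsto\operatorname{prox}_{\epsilon g}(y)+O(\epsilon^2),$$

locally uniformly. The proximal map is nonexpansive and fixes zero. Hence, as $\epsilon\to0$, the composition of $\lceil t/\epsilon\rceil$ such maps converges to $S_t(y)$ if $\kappa=0$, and to $e^{-t}y$ if $\kappa=1$. Finally let $t\to\infty$. ∎

### B Access to Individual Coordinates

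Throughout this section, Assumption 1 holds and $B$ is compact.

A *program* is a finite sequence of the instructions of Lemma 2. A *configuration* is a continuous map $b\mapsto(x(b),r(b))$ on $B$. One configuration *leads to* another if programs take the first arbitrarily close to the second, uniformly on $B$. It does so *at cost $n$* if at most $n$ instructions suffice for every accuracy.

Programs are Lipschitz, so this relation is transitive and costs add. It is also preserved by uniform limits of the target. All implied constants in costs are absolute.

We start with three constructions. In them, $M$ is sufficiently large for the configuration at hand.

**Shift.** Suppose that $\operatorname{sgn}(A^\top r)$ is a constant vector $\varsigma\in\{\pm1\}^d$ on $B$. The sequence $\mathsf{write}(\pm M)$, $\mathsf{shrink}(t,0)$, $\mathsf{write}(\mp M)$ fixes $r$ and adds $\mp t\varsigma$ to $x$. Thus any multiple of $\varsigma$ can be added to $x$.

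**Sense.** Suppose that $\operatorname{sgn}x$ is a constant vector $\varsigma\in\{\pm1\}^d$ on $B$. Letting $t\to0$ in $\mathsf{shrink}(t,c/t)$ shows that $(x,r)$ leads to $(x,r+cA\varsigma)$ at cost one.

**Gate.** Suppose that we can translate $x$ along a vector $\zeta$ whose only zero entry is $\zeta_j$. Perform

$$x\leftarrow x+M\zeta;\quad \mathsf{shrink}(t/2,c);\quad x\leftarrow x-2M\zeta;\quad \mathsf{shrink}(t/2,c);\quad x\leftarrow x+M\zeta.$$

For $l\ne j$, the two clipped values are $\pm\frac t2\operatorname{sgn}\zeta_l$. Their effects on both $x$ and $r$ cancel. The sequence therefore acts as

$$G_j(t,c):\qquad (x_j,r)\leftarrow\big(S_t(x_j),\ r+c\,a_jC_t(x_j)\big), \tag{7}$$

with all other coordinates fixed.

Suppose that we can also translate along a vector with nonzero $j$-th entry. Apply $G_j(t,0)$ between a large translation along this vector and its inverse. This adds $t$ or $-t$ to $x_j$ alone, according to the direction of the translation.

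It remains to make these translations available while $x$ and $r$ hold data.

Changing the sign of a column of $A$ only changes the sign of the corresponding output coordinate. We may therefore assume that $\mathbf 1=(1,\dots,1)$ maximizes $\|A\varsigma\|$ over $\varsigma\in\{\pm1\}^d$. Put $u=A\mathbf 1$. The inequality $\|u-2a_j\|\le\|u\|$ gives

$$\langle a_j,u\rangle\ge\|a_j\|^2>0.$$

The columns are distinct, so there is $w$ near $u$ such that $z=A^\top w$ has positive, pairwise distinct entries. **If $A$ is generic, we take $w=u$.**

Call $x$ *separated* if the sets $x_j(B)$ lie in pairwise disjoint compact subintervals of $(0,\infty)$. This property survives small uniform perturbations. For any continuous $x$, the map $x+Cz$ is separated when $C$ is large.

**Lemma 3.** *If $x$ is separated, then $(x,r)$ leads to $(x,r+v)$ for every $v\in\mathbb R^m$, at cost $O(d)$. The cost is $O(1)$ if $v$ is a multiple of $u$.*

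*Proof.* The second claim is Sense with $\varsigma=\mathbf 1$.

For the first, let $c_0=0$ and choose $c_1<\dots<c_{d-1}$, one in each gap between the separating intervals. The vectors $\varsigma^i=\operatorname{sgn}(x-c_i\mathbf 1)$ are constant on $B$. They are obtained from $\mathbf 1$ by flipping one new coordinate at a time, so they form a basis of $\mathbb R^d$. As $A$ has rank $m$, we can write $v=\sum_i\gamma_iA\varsigma^i$.

Use Sense to add $Mu$ to $r$, with $M$ so large that $A^\top r$ stays positive during the following operations. For each $i$, shift $x$ by $-c_i\mathbf 1$, use Sense to add $\gamma_iA\varsigma^i$ to $r$, and shift $x$ back. Finally, use Sense to remove $Mu$. ∎

An *extended program* may use the four instructions and the two translations $x\leftarrow x+c\mathbf 1$ and $x\leftarrow x+cz$.

**Lemma 4.** *Suppose that an extended program takes the zero configuration to one with first component $\xi$. Then, for every admissible $w_0$, the constant configuration $(0,w_0)$ leads to $(\xi,0)$.*

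*If $A$ is generic and the extended program has $n$ instructions, of which $n'$ are loads, the cost is $O(n+d+dn')$.*

*Proof.* Choose $C$ so that $x+Cz$ is separated for every configuration $(x,r)$ visited by the extended program. We represent $(x,r)$ by $(x+Cz,r)$.

*Starting the representation.* Put $z'=A^\top w_0$ and $\varsigma=\operatorname{sgn}z'$. While $r=w_0$, the instruction $\mathsf{write}$ translates $x$ along $z'$, and Shift translates it along $\varsigma$. By admissibility, $z'-|z'_j|\varsigma$ vanishes only in coordinate $j$. The Gate construction with $c=0$ keeps $r=w_0$, so it lets us add any constant to any coordinate. We thus reach $(Cz,w_0)$ at cost $O(d)$. Then $\mathsf{scale}(0)$ gives $(Cz,0)$.

*Scale, write and load.* The first two commute with the offset $Cz$. A load produces the extra term $CAz$ in $r$, which Lemma 3 removes at cost $O(d)$.

*Shrink and the two translations.* Proceed as follows.

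1. Add $Mw$ to $r$ by Lemma 3.
2. Apply $\mathsf{write}(-C/M)$. This removes the offset from $x$, up to $O(1/M)$.
3. Perform the required operation. A shrink is applied as it stands. Translation by $cz$ is $\mathsf{write}(c/M)$, up to $O(1/M)$. Translation by $c\mathbf 1$ is Shift, since $A^\top r>0$ for large $M$.
4. Apply $\mathsf{write}(C/M)$. This restores the offset, up to $O(1/M)$.
5. Subtract $Mw$ from $r$ by Lemma 3. This is allowed because $x$ is again separated for large $M$.

The result converges to the required representation as $M\to\infty$. If $w=u$, the cost is $O(1)$.

*Ending the representation.* Perform steps 1 and 2, apply $\mathsf{scale}(0)$, and let $M\to\infty$. ∎

**Lemma 5.** *On any configuration, extended programs perform the following operations on $x$ exactly, with $r$ used as working memory:*

*(i) $x_j\leftarrow S_t(x_j)$, $\ x_j\leftarrow\max(x_j,0)$, and $x_j\leftarrow x_j+\gamma\max(x_j,0)$ for any $\gamma\in\mathbb R$;*

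*(ii) $x\leftarrow Wx+W'b+c$, for arbitrary $W$, $W'$ and $c$.*

*Each operation in (i) takes $O(1)$ instructions and no load. If $A$ is generic, (ii) takes $O(d^2)$ instructions, of which $O(d)$ are loads.*

*Proof.* Taking $\zeta=z-z_j\mathbf 1$ gives the gate (7) and the translations of $x_j$, each in $O(1)$ instructions. We define two further operations.

- $\mathsf{cut}_j(c)$ is $G_j(t,c)$ with $t\ge\max_B|x_j|$. It adds $c\,a_jx_j$ to $r$ and sets $x_j=0$.
- $\mathsf{paste}_j(c)$ is the sequence $\mathsf{write}(-c)$, $\mathsf{cut}_j(0)$, $\mathsf{write}(c)$. It sets $x_j=c\langle a_j,r\rangle$ and changes nothing else.

Write $\nu_j=\|a_j\|^{-2}$.

*Nonlinear operations.* Soft-thresholding is $G_j(t,0)$. For the other two operations, set $r=0$, add $t\ge\max_B|x_j|$ to $x_j$, and apply $G_j(t,1)$. In terms of the original $x_j$, the coordinate is now $\max(x_j,0)$, and

$$r=a_j\big(t+\min(x_j,0)\big).$$

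Continue with $\mathsf{cut}_j(1+\gamma)$ and $\mathsf{paste}_j(\nu_j)$, and subtract $t$. The coordinate becomes $x_j+\gamma\max(x_j,0)$. This proves (i).

*Linear operations.* The sequence $\mathsf{scale}(0)$, $\mathsf{cut}_j(1)$, $\mathsf{paste}_j(\gamma\nu_j)$ multiplies $x_j$ by $\gamma$. If $j$ and $l$ are adjacent in the Gram graph, the sequence

$$\mathsf{scale}(0),\ \ \mathsf{cut}_j(1),\ \ \mathsf{paste}_j(\nu_j),\ \ \mathsf{scale}\big(\gamma/\langle a_j,a_l\rangle\big),\ \ \mathsf{cut}_l(\nu_l),\ \ \mathsf{paste}_l(1)$$

performs the row operation $R_{lj}(\gamma):x_l\leftarrow x_l+\gamma x_j$. For distinct $l,i,j$, we have the matrix identity

$$R_{lj}(\gamma)=R_{li}(\gamma)R_{ij}(1)R_{li}(-\gamma)R_{ij}(-1).$$

Connectivity therefore gives all row operations. By Gaussian elimination, every $d\times d$ matrix is a product of $O(d^2)$ row operations and coordinate scalings, where scaling by zero is allowed. For generic $A$, all pairs are adjacent, so each factor takes $O(1)$ instructions.

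*Reading the input.* The sequence $\mathsf{load}$, $\mathsf{cut}_l(\nu_l)$, $\mathsf{paste}_l(1)$ gives

$$x_l\leftarrow(1+\|a_l\|^2)x_l+\sum_{j\ne l}\langle a_l,a_j\rangle x_j-\langle a_l,b\rangle.$$

Divide $x_l$ by $1+\|a_l\|^2$ beforehand, and remove the sum by row operations afterwards. We obtain $x_l\leftarrow x_l-\langle a_l,b\rangle$, using $O(d)$ instructions and one load.

Let $p\in\mathbb R^d$ have $p_l\ne0$. The matrix $Q=I+(p-e_l)e_l^\top$ sends $e_l$ to $p$. Both $Q$ and $Q^{-1}$ are products of $O(d)$ row operations and scalings. Conjugating the previous operation by $Q$ gives $x\leftarrow x-p\langle a_l,b\rangle$. Any vector is a sum of two vectors with nonzero $l$-th entry, so this operation is available for every $p$.

The columns of $A$ span $\mathbb R^m$. Hence $W'b=-\sum_l p^{(l)}\langle a_l,b\rangle$ for suitable vectors $p^{(l)}$. Apply $W$, add these $d$ terms, and add $c$ one coordinate at a time. This proves (ii) with the stated counts. ∎

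### C Proofs of the Theorems

#### Proof of Theorem 1

(a) Let $\ell$ be an affine function of $b$. By Lemma 5, an extended program can perform

$$x_j\leftarrow\epsilon x_j+\ell(b);\qquad x_j\leftarrow x_j+\epsilon\gamma\max(x_j,0);\qquad x_j\leftarrow\big(x_j-\ell(b)\big)/\epsilon.$$

The net effect is to add $\gamma\max(\ell(b)+\epsilon x_j,0)$ to $x_j$. As $\epsilon\to0$, this increment tends uniformly to $\gamma\max(\ell(b),0)$.

Finite sums of such functions are dense in $C(B)$ [23]. Starting from zero, extended programs therefore bring $x$ arbitrarily close to $\Psi$. Lemma 4 now shows that

$$(0,w_0)\ \text{ leads to }\ (\Psi,0)\quad\text{for every admissible }w_0. \tag{8}$$

The network starts at $(x,r,\lambda)=(0,-b,\lambda_0)$. Lemma 1 takes this state to $(0,\lambda_0,0)$. Apply (8) with $w_0=\lambda_0$, and realize the resulting program by Lemma 2. The final state is arbitrarily close to $(\Psi,0,0)$, uniformly on $B$. Since $y=r+b-Ax$, this proves (a).

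(b) If $a_l=0$, then $x_l$ is always zero. If $a_j=\pm a_l$, then $x_j=\pm x_l$ in every layer. Either identity excludes density.

Now let $J$ be a nonempty union of components of the Gram graph, and let $A_J$ consist of the corresponding columns. For the squared data term, the updates of $y$ and $\lambda$ are linear with scalar coefficients. Also, $A_J^\top Ax=A_J^\top A_Jx_J$. Hence $(x_J,A_J^\top y,A_J^\top\lambda)$ evolves as a closed system whose only input is $A_J^\top b$.

Since $B$ has interior, density forces $A_J^\top$ to be injective. Taking $J=\{1,\dots,d\}$ gives $\operatorname{rank}A=m$. If $J$ were a proper component, any column outside $J$ would be a nonzero vector in $\ker A_J^\top$. So the graph is connected. ∎

#### Proof of Theorem 2

Let $B$ be a closed ball centered at zero that contains the given compact set or the support of $\mu$. Since $A^\top v\ne0$, the vector $w_0=A\operatorname{sgn}(A^\top v)$ is admissible. By (8), we can fix a program $\Pi$ that takes $(0,w_0)$ to within $\varepsilon$ of $(\Psi,0)$ on $B$.

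Every instruction is odd in $(x,r,b)$, and $\Psi$ is odd. Hence $\Pi$ also takes $(0,-w_0)$ to within $\varepsilon$ of $(\Psi,0)$.

We now produce $\pm w_0$ from the initial configuration $(0,-b)$. For large $t'$, the sequence $\mathsf{write}(1)$, $\mathsf{scale}(-\omega)$, $\mathsf{shrink}(t',1)$ sends $(0,r)$ to $(0,(AA^\top-\omega I)r)$. Apply it for each eigenvalue $\omega$ of $AA^\top$ other than that of $v$, and rescale. This gives $(0,\langle v,b\rangle v)$.

Next apply $\mathsf{write}(1)$, $\mathsf{scale}(0)$ and $\mathsf{shrink}(t,1/t)$. Erase $x$ by one more shrink with a large threshold and $c=0$. We obtain $(0,r_t)$, where

$$r_t(b)=t^{-1}A\,C_t\big(\langle v,b\rangle A^\top v\big).$$

Outside a slab of width $O(t)$ around $v^\perp$, we have $r_t=\pm w_0$. Everywhere, $r_t$ lies in the compact set $A[-1,1]^d$.

After $\Pi$ is applied, the error is therefore at most $\varepsilon$ outside the slab. Inside the slab, it is bounded independently of $t$. Letting $t\to0$ gives both claims for programs, with dominated convergence for (b). Lemma 2 transfers them to networks. ∎

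#### Proof of Theorem 3

(a) By Lemma 5, one layer of (4) takes $O(d^2)$ extended instructions, including $O(d)$ loads. The sign normalization of Appendix B requires at most one more linear map. Lemma 4 converts the whole extended program into programs of length $O(Td^2)$, at every accuracy.

The initial transfer of $\lambda_0$ into $r$ has bounded Euler cost by Lemma 1. Each instruction has bounded Euler cost by Lemma 2. Adding these costs and padding proves (a).

(b) Put $n=d-1$ and $J=\lfloor(T-1)/2\rfloor$. Choose a segment in $B$ parallel to the first coordinate axis. Inside the range of $b_1$ on this segment, choose $J$ disjoint blocks, each with nodes $t_1<\dots<t_n$.

For each block, define continuous piecewise linear functions $\varphi_1,\dots,\varphi_n$ with these nodes as follows. They vanish outside $(t_1,t_n)$, satisfy $\varphi_j(t_2)=1$, and obey

$$\varphi_j(t_{i+1})=-\varphi_j(t_i)\,\frac{t_{i+1}-\omega_{ij}}{\omega_{ij}-t_i},\qquad 2\le i\le n-2.$$

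Thus $\varphi_j$ changes sign at $\omega_{ij}\in(t_i,t_{i+1})$. For each $i$, let $\omega_{i1},\dots,\omega_{in}$ range over fixed open intervals whose closures are disjoint and lie in $(t_i,t_{i+1})$. Across all blocks, these parameters fill an open box of dimension

$$D=Jn(n-3).$$

Let $H_\omega(b_1)$ be the sum of $\max(\varphi_j(b_1),0)$ over all $j$ and all blocks. A dense network of depth $T$ computes $H_\omega$ in its last coordinate. For each block, one layer computes the $n$ functions $\max(b_1-t_i,0)$. Each $\varphi_j$ is a linear combination of these, so the next layer computes all $\max(\varphi_j,0)$. The following layer adds their sum to the last coordinate while starting the next block. This takes $2J+1\le T$ layers, and any remaining layer is the identity.

On $(t_i,t_{i+1})$, the function $H_\omega$ is affine between consecutive points $\omega_{ij}$, and its slope increases strictly at each of them. Choose two fixed sample points in each gap left by the parameter intervals, including the two end gaps. The sampled values determine all affine pieces. The intersections of consecutive pieces determine the $\omega_{ij}$.

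Sampling on this finite set is therefore an injective semialgebraic map of $\omega$. We use three standard facts [24, Section 2.8]: a semialgebraic map does not increase dimension, an injective one preserves it, and a semialgebraic set has the same dimension as its closure. The sampled dense networks thus contain a semialgebraic set of dimension $D$.

The sampled output of a $K$-layer Euler or Trapezoid network is a semialgebraic function of its $3K+1$ scalars. The closure of the set of these outputs has dimension at most $3K+1$. By hypothesis, this closure contains the set above. Hence

$$3K+1\ge D=\Big\lfloor\frac{T-1}{2}\Big\rfloor(d-1)(d-4).\qquad∎$$
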